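\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{cite}
\usepackage{geometry}
\usepackage{paralist}
\usepackage[colorlinks, citecolor=red]{hyperref}

\newcommand{\cK}{{\mathcal K}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cQ}{{\mathcal Q}}
\newcommand{\cW}{{\mathcal W}}
\newcommand{\cR}{{\mathbb R}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title[The rate of symmetric AM for TV minimization]{A short proof of the
convergence rate of symmetric alternating minimization for total variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the $O(1/k^2)$ estimate of Lei and Xie
for their symmetric alternating minimization algorithm for total variation (TV)
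regularization. Earlier arguments treat such iterations as proximal gradient
methods and rely on a quadratic upper model of the smooth term. We use only that
the two image updates of a cycle determine a subgradient of the whole objective
at the new iterate. A classical weighted sum of subgradient inequalities then
gives the estimate, with at most half the stated constant and with an arbitrary
point in place of a minimizer. It follows that the objective values are bounded,
which Lei and Xie had to assume, and that the TV problem is solved to accuracy
$\epsilon$ in $O(1/\epsilon)$ iterations.
\end{abstract}

\maketitle

\section{Introduction}
Total variation (TV) regularization \cite{rof} is a standard way to restore an
image without smearing its edges. A popular numerical approach, due to Wang,
Yang, Yin and Zhang \cite{ftvd}, replaces the gradient of the image $x$ by a new
variable $z$, penalizes the difference quadratically, and applies alternating
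minimization (AM). Lei and Xie \cite{leixie} accelerated this method by combining
momentum with a symmetric Gauss-Seidel (sGS) cycle $\overline{x}^k\to z^k\to x^k$.
Their main result \cite[Theorem 4.1]{leixie} is an $O(1/k^2)$ bound for the
penalized objective.

Two routes to this bound are available, and both pass through the accelerated
proximal gradient (APG) method, or FISTA \cite{fista}. The first, taken in
\cite{leixie}, follows the sGS decomposition of Li, Sun and Toh \cite{sgs}. It
builds a block metric on the pairs $(x,z)$, identifies a cycle with an APG step in
that metric, quotes the APG theorem of \cite{jst}, and finally minimizes the
resulting bound over the unused initial image. The second route eliminates one
block and views AM as a proximal gradient method in the other; see Qin and
Goldfarb \cite{qin}, Chambolle and Pock \cite{cp}, and Sun, Toh and Yang
\cite{abcd}. This is the shortest earlier route that we know. In particular, the
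analysis of the method FISTA-p in \cite[Lemma 3.1 and Theorem 3.2]{qin}, written
for the group lasso, carries over to TV and implies the bound of Lei and Xie. On
either route, a complete proof bounds the smooth term above by a quadratic model
and below by a tangent plane at the extrapolated point, merges these bounds with
the proximal step into a three-point inequality, and then sums that inequality.
Recent compact treatments of FISTA, such as \cite[Appendix A]{bm}, start from an
inequality of the same kind.

The purpose of this note is to show that the proximal gradient part of these
arguments can be omitted. Its contributions are the following.
\begin{itemize}
\item We prove \cite[Theorem 4.1]{leixie} from the subgradient inequality at the
iterates $(x^k,z^k)$ and one telescoping sum. No upper model, Lipschitz constant,
three-point inequality, reduced objective or block metric occurs, and no
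convergence theorem is quoted.
\item The same lines give a smaller constant and allow any comparison point. This
yields the boundedness left open in \cite[Remark 4.3]{leixie} and improves the
$O(1/\epsilon^{1.5})$ complexity of \cite[Theorem 4.2]{leixie} to $O(1/\epsilon)$.
We also show that the latter theorem, as printed, needs a restriction on
$\epsilon$, and we prove it under one.
\end{itemize}

Both ingredients of the proof are known. The subgradient is the optimality
condition in the two-block case of \cite[Theorem 1]{sgs}. It also appears in
\cite[(20)--(21)]{leixie}, where it serves to identify the iteration with APG. The
weights and the auxiliary sequence in the summation come from
\cite{nes83,guler,fista}. We use them as in the analysis of G\"uler's accelerated
proximal point method \cite{guler} by weighted convexity inequalities
\cite[Chapter 5]{dst}, here in a seminorm. Splitting methods are treated as
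proximal point methods in a seminorm in \cite{bcln}. What we add is the direct
passage from the first ingredient to the second.

Section \ref{sect.2} fixes the notation and Section \ref{sect.3} recalls the
algorithm. The results and their proofs are in Section \ref{sect.4}. Section
\ref{sect.5} contains the example concerning \cite[Theorem 4.2]{leixie}, and
Section \ref{sect.6} concludes.

\section{Preliminaries}
\label{sect.2}
\subsection{TV model}
An $n\times n$ image is stored as a vector $x\in\cR^{n^2}$. Let $D_ix\in\cR^2$
consist of its two forward differences at pixel $i$, with periodic boundary
conditions, and let $Dx\in\cR^{2n^2}$ collect all of them. For $z\in\cR^{2n^2}$
with pixel components $z_i\in\cR^2$, put $h(z):=\sum_{i=1}^{n^2}\|z_i\|_2$. Given a
matrix $\cK$, data $f$ and a weight $\mu>0$, the TV problem reads
\begin{equation}
\label{TV}
\min_x\Big\{\Phi(x):=h(Dx)+\frac{\mu}{2}\|\cK x-f\|_2^2\Big\}.
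\end{equation}
We keep the standing hypothesis of \cite{leixie}.

\begin{assumption}
The null spaces of $\cK$ and $D$ satisfy $\cN(\cK)\cap\cN(D)=\{0\}$.
\end{assumption}

\subsection{The penalized problem and its two subproblems}
For $\beta>0$, the penalized form of \eqref{TV} is
\begin{equation}
\label{TVp}
\min_{x,z}\big\{\Psi(x,z):=h(z)+q(x,z)\big\},\qquad
q(x,z):=\frac{\beta}{2}\|z-Dx\|_2^2+\frac{\mu}{2}\|\cK x-f\|_2^2 .
\end{equation}
Both $h$ and $q$ are convex. Set
$$
\cW:=D^TD+\frac{\mu}{\beta}\cK^T\cK,\qquad \cP:=D\cW^{-1}D^T,\qquad \cQ:=I+\cP .
$$
The assumption makes $\cW$ positive definite, so $\cP$ is well defined, symmetric
and positive semidefinite. We write $\langle u,v\rangle_{\cP}:=\langle u,\cP v\rangle$
and $\|u\|_{\cP}^2:=\langle u,u\rangle_{\cP}$, and likewise for $\cQ$.

With $z$ held fixed, $\Psi$ is minimized where $\nabla_xq=0$, that is, at
\begin{equation}
\label{x-sub}
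x=\cW^{-1}\Big(D^Tz+\frac{\mu}{\beta}\cK^Tf\Big).
\end{equation}
With $x$ held fixed, the minimizer $z$ is characterized by
\begin{equation}
\label{z-sub}
\beta(Dx-z)\in\partial h(z).
\end{equation}
In practice it is computed by pixelwise shrinkage \cite{ftvd}, but we shall not
need the formula.

\section{The symmetric alternating minimization algorithm}
\label{sect.3}
The method below is \cite[Algorithm 2]{leixie}, with an arbitrary starting point.

\bigskip
\centerline{
\fbox{
\parbox{0.95\textwidth}{
{\bf Algorithm 1: Symmetric AM for problem \eqref{TVp} (Lei and Xie).}\\
Choose $z^0$, and let $\widehat{z}^1=z^0$ and $t_1=1$. For $k=1,2,\ldots$:
\begin{compactenum}[\bf Step 1.]
\item $\overline{x}^{k}=\arg\min_x\Psi(x,\widehat{z}^k)$.
\item $z^{k}=\arg\min_z\Psi(\overline{x}^k,z)$.
\item $x^{k}=\arg\min_x\Psi(x,z^k)$.
\item $t_{k+1}=\frac{1+\sqrt{1+4t_k^2}}{2}$ and
$\widehat{z}^{k+1}=z^{k}+\frac{t_k-1}{t_{k+1}}(z^{k}-z^{k-1})$.
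\end{compactenum}
}}}
\bigskip

To treat the first iteration like the others, put $t_0:=0$ and $z^{-1}:=z^0$, and
let $x^0$ be any image. Step 4 and the initialization then give, for all $k\geq1$,
\begin{equation}
\label{step4}
t_k(t_k-1)=t_{k-1}^2,\qquad
t_k(\widehat{z}^k-z^{k-1})=(t_{k-1}-1)(z^{k-1}-z^{k-2}).
\end{equation}
Moreover $t_{k+1}\geq t_k+\frac12$, so $t_k\geq(k+1)/2\geq1$ for $k\geq1$.

\section{Convergence analysis}
\label{sect.4}
Throughout this section, $\{(x^k,z^k)\}$ is produced by Algorithm 1,
$(x_\beta^*,z_\beta^*)$ is a minimizer of \eqref{TVp}, and $x^*$ is a minimizer of
\eqref{TV}. Inequality \eqref{LX} below is \cite[Theorem 4.1]{leixie}.

\begin{theorem}
\label{thm-rate}
For every $k\geq1$ and every pair $(x,z)$,
\begin{equation}
\label{rate}
\Psi(x^k,z^k)-\Psi(x,z)\leq\frac{2\beta\|z^0-z\|_{\cP}^2}{(k+1)^2}.
\end{equation}
In particular,
\begin{equation}
\label{LX}
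\Psi(x^k,z^k)-\Psi(x_\beta^*,z_\beta^*)\leq
\frac{2\beta\|z^0-z_\beta^*\|_{\cQ}^2}{(k+1)^2}.
\end{equation}
\end{theorem}

For the original problem \eqref{TV} this has the following consequence.

\begin{theorem}
\label{thm-eps}
Let $\epsilon>0$ and $k\geq1$. Then $\Phi(x^k)-\Phi(x^*)\leq\epsilon$ in each of the
following cases:
\begin{compactenum}[\rm (i)]
\item $\beta=n^2/\epsilon$ and $k+1\geq 2n\|z^0-Dx^*\|_2/\epsilon$;
\item $\beta=32C/\epsilon^2$ and
$k+1\geq16\sqrt{C}\,\|z^0-z_\beta^*\|_2/\epsilon^{1.5}$, where $C$ is any constant
with $n^2\epsilon\leq48C$.
\end{compactenum}
\end{theorem}

\begin{remark}
Case (ii) has the parameters of \cite[Theorem 4.2]{leixie}. There $C$ is an
assumed upper bound for the values $\Psi(x^k,z^k)$, and the restriction
$n^2\epsilon\leq48C$ is absent. Section \ref{sect.5} shows that some restriction is
necessary. The upper bound, on the other hand, always exists: taking $z=z^0$ in
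\eqref{rate} gives $\Psi(x^k,z^k)\leq\min_x\Psi(x,z^0)$ for all $k\geq1$.
\end{remark}

\subsection{Proof of Theorem \ref{thm-rate}}

\begin{proof}
By Steps 2 and 3 respectively,
$$
\beta(D\overline{x}^k-z^k)\in\partial h(z^k),\qquad
\nabla q(x^k,z^k)=\big(0,\ \beta(z^k-Dx^k)\big).
$$
Adding, we find that $\big(0,\beta D(\overline{x}^k-x^k)\big)$ is a subgradient of
$\Psi$ at $(x^k,z^k)$. By \eqref{x-sub},
$D(\overline{x}^k-x^k)=\cP(\widehat{z}^k-z^k)$. Hence, for $k\geq1$,
\begin{equation}
\label{subgrad}
\Psi(x^k,z^k)-\Psi(x',z')\leq\beta\langle\widehat{z}^k-z^k,\,z^k-z'\rangle_{\cP}
\qquad\text{for all }(x',z').
\end{equation}

Fix $(x,z)$, and for $k\geq0$ let
$$
\delta_k:=\Psi(x^k,z^k)-\Psi(x,z),\qquad e^k:=(z^k-z)+(t_k-1)(z^k-z^{k-1}).
$$
Then $e^0=z^0-z$, and \eqref{step4} gives, for $k\geq1$,
$$
e^{k-1}-e^k=(t_{k-1}-1)(z^{k-1}-z^{k-2})-t_k(z^k-z^{k-1})=t_k(\widehat{z}^k-z^k).
$$
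Bound $\delta_k$ and $\delta_k-\delta_{k-1}$ by \eqref{subgrad}, with
$(x',z')=(x,z)$ and $(x',z')=(x^{k-1},z^{k-1})$ respectively. Since $t_k\geq1$,
\begin{align*}
t_k^2\delta_k-t_{k-1}^2\delta_{k-1}
&=t_k\big[\delta_k+(t_k-1)(\delta_k-\delta_{k-1})\big]\\
&\leq\beta t_k\langle\widehat{z}^k-z^k,\,e^k\rangle_{\cP}
=\beta\langle e^{k-1}-e^k,\,e^k\rangle_{\cP}
\leq\frac{\beta}{2}\big(\|e^{k-1}\|_{\cP}^2-\|e^k\|_{\cP}^2\big),
\end{align*}
the last inequality being $\|e^{k-1}-e^k\|_{\cP}^2\geq0$. Summing over the first $k$
iterations and using $t_0=0$, we get
$t_k^2\delta_k\leq\frac{\beta}{2}\|z^0-z\|_{\cP}^2$. Now \eqref{rate} follows from
$t_k\geq(k+1)/2$, and \eqref{LX} from $\cQ=I+\cP$.
\end{proof}

\begin{remark}
The saving comes from Step 3. The argument of \cite{qin} estimates
$\Psi(\overline{x}^k,z^k)$, a point at which $\nabla_xq$ need not vanish. It
therefore linearizes $q$ at $(\overline{x}^k,\widehat{z}^k)$ and uses an upper model
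to return to $z^k$. At $(x^k,z^k)$ the derivative $\nabla_xq$ does vanish, so one
can linearize at the very point whose value is to be estimated, and convexity
suffices.
\end{remark}

\subsection{Proof of Theorem \ref{thm-eps}}
Two elementary inequalities are needed. The second is the usual error bound for
the Huber smoothing of a norm; see \cite{nes05}. Its use to obtain an
$O(1/\epsilon)$ complexity is standard for smoothing methods \cite{nes05,tan}.

\begin{lemma}
\label{lem}
For all $v$, $x$ and $z$, we have $\|v\|_{\cP}\leq\|v\|_2$ and
$\Phi(x)\leq\Psi(x,z)+\frac{n^2}{2\beta}$.
\end{lemma}

\begin{proof}
Let $y:=\cW^{-1}D^Tv$. Then $\|Dy\|_2^2\leq\langle y,\cW y\rangle=\|v\|_{\cP}^2$, so
$\|v\|_{\cP}^2=\langle v,Dy\rangle\leq\|v\|_2\|v\|_{\cP}$. This proves the first
claim. For the second, sum over the $n^2$ pixels the inequality
\[
\|D_ix\|_2\leq\|z_i\|_2+\|z_i-D_ix\|_2
\leq\|z_i\|_2+\frac{\beta}{2}\|z_i-D_ix\|_2^2+\frac{1}{2\beta}.\qedhere
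\]
\end{proof}

The first claim also gives $\|v\|_{\cP}^2\leq\frac12\|v\|_{\cQ}^2$. At a minimizer,
the right side of \eqref{rate} is therefore at most half that of \eqref{LX}.

\begin{proof}[Proof of Theorem \ref{thm-eps}]
If $\Psi(x,z)\leq\Phi(x^*)$, then Lemma \ref{lem} and \eqref{rate} give
\begin{equation}
\label{gap}
\Phi(x^k)-\Phi(x^*)\leq\frac{2\beta\|z^0-z\|_2^2}{(k+1)^2}+\frac{n^2}{2\beta}.
\end{equation}
Since $\Psi(x_\beta^*,z_\beta^*)\leq\Psi(x^*,Dx^*)=\Phi(x^*)$, we may take $z=Dx^*$ or
$z=z_\beta^*$. In case (i), the first choice makes each term on the right of
\eqref{gap} at most $\epsilon/2$. In case (ii), the second choice makes the first
term at most $\epsilon/4$, while the other equals $n^2\epsilon^2/(64C)\leq3\epsilon/4$.
\end{proof}

\section{A numerical example}
\label{sect.5}
The proof of \cite[Theorem 4.2]{leixie} takes the Euclidean Lipschitz constant of
$h$ to be $1$, whereas it is $n$. This does not affect \cite[Theorem 4.1]{leixie}.
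The following example, which can be checked by hand, shows that the condition
$n^2\epsilon\leq48C$ in Theorem \ref{thm-eps}(ii) cannot be replaced by
$\sup_k\Psi(x^k,z^k)\leq C$.

Take $n=20$, $\cK=I$, $\mu=\beta=1$ and $z^0=0$. Let $f$ be the image whose columns
are constant and alternately equal to $1$ and $-1$. Then $\|D_if\|_2=2$ for all $i$
and $D^TDf=4f$, so \eqref{x-sub} sends $z=0$ to $x=f/5$. As
$\|D_i(f/5)\|_2=2/5\leq1$, the pair $(f/5,0)$ also satisfies \eqref{z-sub}. Thus
$(x^k,z^k)=(f/5,0)$ for all $k\geq1$, and
$$
\Psi(x^k,z^k)=32+128=160,\qquad \Phi(x^k)=160+128=288,\qquad
\Phi(x^*)\leq\Phi(0)=200 .
$$
With $C=160$ and $\epsilon=\sqrt{5120}<72$ we have $\beta=32C/\epsilon^2$, yet
$\Phi(x^k)-\Phi(x^*)\geq88>\epsilon$ for every $k\geq1$.

\section{Conclusions}
\label{sect.6}
Each symmetric cycle supplies a subgradient of $\Psi$ at the new iterate, and the
$O(1/k^2)$ rate follows by applying the subgradient inequality twice per
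iteration. The proof of Theorem \ref{thm-rate} uses nothing about $h$ beyond
convexity, and nothing about $D$ and $\cK$ beyond the invertibility of $\cW$. It
therefore applies unchanged to the color and analysis sparse recovery models
tested in \cite{leixie}.

\end{document}
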